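# Testing New Factors without Sparsity: Oracle Inference in an Exchangeable Factor Zoo

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test whether a traded factor belongs in the stochastic discount factor (SDF) when the $p$ existing factors are a random sample from a fixed, unknown population. The SDF may be dense and may depend on infinitely many latent risks, with no rate imposed on the decay of their strengths or prices. Suppose that there is no arbitrage, that $p$ is at least a constant multiple of the sample length $T$, and that the candidate's systematic exposure is drawn from the same population. Under bounded idiosyncratic risk and weak serial dependence, the intercept of a suitably tuned ridge regression is root-$T$ consistent and has the oracle expansion. In a Gaussian model, the same estimator works for every candidate if the prices of risk are instead random and dominated by the zoo's loadings. The condition on $p$ cannot be weakened for any test. For a candidate that is exchangeable with the zoo up to its alpha, a placebo interval has finite-sample coverage under arbitrary time-series dynamics.

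## 1 Introduction

A proposed factor matters if the SDF that prices the existing factors fails to price it. That SDF is unknown, and any part of it left out of the benchmark can show up as alpha. Feng, Giglio, and Xiu (2020) address this omitted variable bias by adapting the double selection of Belloni et al. (2014). Their theory assumes that the SDF is a sparse combination of observed factors, and it imposes two more sparsity conditions on the candidate.

Evidence against a sparse SDF has since accumulated (Kozak et al., 2020; He et al., 2024). Sparsity also fails in very simple economies. Suppose that every factor equals a common return with mean $\theta\neq0$ plus independent noise, both with unit variance. Then every $s$-factor model leaves an alpha of $\theta/(s+1)$ in all the other factors. The usual alternative assumes a few latent risks, which is another restriction on the unknown SDF.

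This paper shows that neither restriction is needed when the zoo is a large random sample from a population of factors. We obtain four results.

First, suppose that the population is fixed and admits no arbitrage, that $p\ge cT$ for some $c>0$, and that the candidate's systematic exposure is drawn from that population. Under regularity conditions on idiosyncratic risk and serial dependence, a ridge estimator of its alpha satisfies

$$\sqrt T(\widehat\alpha-\alpha)=T^{-1/2}\sum_{t=1}^T M_te_{0t}+o_p(1).\tag{1}$$

Here $M_t$ is the minimum-variance SDF of the entire population, including the factors that were never observed, and $e_{0t}$ is the part of the candidate that the population cannot hedge. We call (1) the oracle expansion, because least squares delivers it when the latent risks are observed and finite in number. Under the null it agrees, up to scale, with the expansion that Feng, Giglio, and Xiu obtain under sparsity. We assume no finite rank, no eigenvalue gap, no smoothness, and no upper bound on $p$.

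Second, in a Gaussian model the randomness can come from the SDF instead. If the prices of risk are drawn from a law dominated by the zoo's loadings, the same estimator satisfies (1) for every fixed candidate.

Third, the requirement $p\ge cT$ is sharp. If $p/T\to0$ along a subsequence, there is a population in which every test loses all power against root-$T$ alternatives along a further subsequence. In this setting the obstacle to inference is a zoo that is too small.

Fourth, if the candidate less its alpha is exchangeable with the zoo, held-out factors calibrate an interval with finite-sample coverage. If some SDF satisfies second-moment bounds, its length is of order at most $T^{-1/2}+p^{-1/2}$, uniformly over populations.

A heuristic explains why no rate condition appears. Rotate the latent risks so that their loadings are orthogonal across the population. Let $\kappa_i$ be the mean squared loading on risk $i$, and let $\theta_i$ be its price. Finite variance gives $\sum_i\kappa_i<\infty$, and no arbitrage gives $\sum_i\theta_i^2<\infty$. Risks with $\kappa_i\lesssim1/T$ are too weak to hedge. For an unfavorable candidate, the alpha they generate can vanish arbitrarily slowly. For a candidate drawn from the population, its mean square is

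$$\sum_{i:\,\kappa_i\lesssim 1/T}\kappa_i\theta_i^2=o(1/T).$$

The margin here has no known rate. The estimator must therefore shrink enough to ignore idiosyncratic noise, yet so little that the margin survives. Our stopping rule does this from the data.

The paper is related to several strands of work. Giglio and Xiu (2021) and Giglio et al. (2021) correct for a fixed number of pervasive omitted factors, while Bai and Ng (2023) and Giglio et al. (2025) allow finitely many weaker ones. Gagliardini et al. (2016) sample assets from a continuum under a finite factor structure. Our use of diversified returns follows Chamberlain (1983), and the ridge SDF is that of Kozak et al. (2020) in uncentered form. Kong and Valiant (2018) and Lu (2026) study worst-case estimation in dense regressions with unknown covariance, where neither the candidate nor the SDF is random.

Methodologically, the closest work concerns balancing weights. Hirshberg and Wager (2021) obtain efficiency without a rate for the weights, when the error to be balanced lies in a specified Donsker class. Arkhangelsky et al. (2021) learn time weights from control units under approximate low-rank conditions. Imbens and Viviano (2023) allow many latent factors with random loadings, under conditions on the balancing weights. Here the states are unobserved, and the existence of suitable weights follows from no arbitrage. Chatterjee (2015) proves consistency for arbitrary graphons, and Grimmer et al. (2023) show that regression on many proxies can remove confounding. To our knowledge, root-$T$ oracle inference has not been established for an otherwise unrestricted population of exposures.

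We also borrow several devices. The stopping rule follows Lepskii (1991), and the mixed models of Kang et al. (2010) use a similar weighting matrix. The placebo interval is split conformal prediction (Vovk et al., 2005), in the spirit of Abadie et al. (2010). Spector et al. (2024) use a different form of exchangeability to test risk models with known exposures.

Our results do not contain those of Feng, Giglio, and Xiu, who allow nontraded factors and need no random sampling of factors. Section 2 presents the model and results, Section 3 concludes, and the appendix contains the proofs.

## 2 Methodology

### 2.1 Model Setup

We observe the excess returns $h_1,\dots,h_p\in\mathbb R^T$ of the zoo and $g\in\mathbb R^T$ of a candidate. Let $\iota$ be the vector of ones.

**Assumption 1 (Exchangeable Zoo).** *The latent states $(\omega_t)$ are stationary and ergodic, and generate the $\sigma$-field $\mathcal G$. The latent types $v_j$ are i.i.d. with law $\pi$ and independent of the states. Returns satisfy*

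$$h_{jt}=\mu(v_j,\omega_t)+e_{jt},\qquad \mathrm E\,\mu(v_j,\omega_t)^2<\infty,$$

*and the pairs $(v_j,e_j)$ are i.i.d. given $\mathcal G$. The function $\mu$, the law $\pi$, and the law of the states do not depend on $T$.*

Types and states take values in standard Borel spaces, and $\mu$ is only measurable. Linear models with infinitely many factors, state-dependent betas, and nonlinear exposures are all included.

Let $F_t=\mu(\cdot,\omega_t)\in L^2(\pi)$. A diversified portfolio with weight function $\varphi\in L^2(\pi)$ earns $\langle\varphi,F_t\rangle$. Let $\mathcal R$ be the mean-square closure of these returns.

**Assumption 2 (No Arbitrage).** *The constant payoff $1$ does not belong to $\mathcal R$.*

Let $\nu_t$ be the residual from projecting $1$ on $\mathcal R$, and put $M_t=\nu_t/\mathrm E\nu_t$. Then

$$\mathrm EM_t=1,\qquad \mathrm E(M_tF_t)=0,\qquad \mathrm E\nu_t=\mathrm E\nu_t^2=1/\mathrm EM_t^2 .$$

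This is the minimum-variance SDF of Hansen and Jagannathan (1991).

The candidate is

$$g=\alpha\iota+h_0,\qquad h_{0t}=\mu_0(\omega_t)+e_{0t},\qquad \mu_0\in\mathcal R .$$

Its pricing error under $M_t$ is $\alpha$. When $e_{0t}$ is stationary and nondegenerate, the SDF $M_t-\lambda_ge_{0t}$ prices both the zoo and the candidate for $\lambda_g=\alpha/\mathrm{Var}(e_{0t})$. A zero SDF loading is therefore the hypothesis $\alpha=0$.

**Assumption 3 (Typical Candidate).** *We have $\mu_0=\mu(v_0,\cdot)$, where $v_0$ is independent of the states and has a fixed law that is absolutely continuous with respect to $\pi$. The pair $(v_0,e_0)$ is independent of the zoo given $\mathcal G$.*

The candidate's idiosyncratic return need not have the same law as those in the zoo.

### 2.2 Ridge Regression with Double Stopping

Let $H=(h_1:\dots:h_p)$ and $S=p^{-1}HH^\intercal$, a $T\times T$ matrix. Fix a constant $\tau>0$ and define

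$$\lambda_k=4^k\tau^2,\qquad Q_k=\lambda_k(S+\lambda_kI)^{-1},\qquad \|x\|_S^2=x^\intercal Sx+\tau^2\|x\|^2 .$$

Minimizing $\|g-\alpha\iota-H\eta\|^2+p\lambda_k\|\eta\|^2$ gives the intercept $\iota^\intercal Q_kg/\iota^\intercal Q_k\iota$. The vector $Q_k\iota$ is the residual from a ridge version of the regression of ones on returns (Britten-Jones, 1999). It estimates the SDF path up to scale.

We raise the penalty until either this path or the hedged candidate moves too much. For $x\in\mathbb R^T$, let $k(x)$ be the first $k\in\{0,\dots,T-1\}$ such that

$$\|(Q_{k+1}-Q_k)x\|_S>\tau2^{-k}\|x\|,\tag{2}$$

and let $k(x)=T$ if there is none. Set

$$\widehat k=\min\{k(\iota),\,k(g-\bar g\iota)\},\qquad \widehat Q=Q_{\widehat k},\qquad \widehat\alpha=\frac{\iota^\intercal\widehat Qg}{\iota^\intercal\widehat Q\iota}.$$

One eigendecomposition of $S$ gives the whole path. The error $\widehat\alpha-\alpha$ does not depend on $\alpha$, so the results below cover the null, local alternatives, and fixed alternatives alike.

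### 2.3 Statistical Inference

Appendix A.2 states three regularity conditions. Idiosyncratic returns are conditionally centered with bounded covariance (A.1). The constant $\tau$ exceeds the idiosyncratic noise level (A.2). The normalized sums of $M_tF_t$ are tight (A.3).

**Theorem 1.** *Under Assumptions 1–3 and A.1–A.3, if $T\to\infty$ and $p\ge cT$ for some $c>0$, then (1) holds.*

To see how little structure this requires, take any bounded array of returns that is separately exchangeable in factors and periods, and in which blocks sharing neither a factor nor a period are independent. By Aldous (1981), it can be represented as a measurable function of independent variables $v_j$, $\omega_t$, and $u_{jt}$. Assumption 1 and the moment conditions in A.1 then hold automatically, and A.2 holds for large $\tau$. Given Assumption 2, so does A.3. For such a zoo, no arbitrage is the only remaining assumption.

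The next theorem places no restriction on the candidate's exposure.

**Assumption 4 (Typical SDF).** *For $j\ge0$, $h_{jt}=b_j^\intercal f_t+e_{jt}$, where the $e_{jt}/\sigma_j$ are standard normal and independent of one another and of all other variables. In addition:*

1. *The pairs $(b_j,\sigma_j)$, $j\ge1$, are i.i.d., with $b_j\in\ell^2$, $\mathrm E\|b_j\|^2<\infty$, and $0<\sigma_j\le\sigma$. The operator $\mathrm E(b_jb_j^\intercal)$ is injective.*
2. *A random vector $\theta$ satisfies $\|\theta\|<1$ and $\mathrm E|x^\intercal\theta|\le C\,\mathrm E|x^\intercal b_1|$ for all $x\in\ell^2$.*
3. *Given $\theta$, the $f_t$ are i.i.d. Gaussian with mean $\theta$ and second moment $I$. Both $\theta$ and $(f_t)$ are independent of the pairs $(b_j,\sigma_j)$.*

*These laws do not depend on $T$.*

For Gaussian loadings, the inequality in part 2 follows from $\mathrm E(\theta\theta^\intercal)\preceq C'\,\mathrm E(b_1b_1^\intercal)$. This is the restriction behind the prior of Kozak et al. (2020), with second moments in place of covariances: weak risks tend to have small prices.

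**Theorem 2.** *Under Assumptions 4 and A.2, if $T\to\infty$ and $p\ge cT$, then (1) holds for every fixed $b_0\in\ell^2$ and $\sigma_0>0$, with $M_t=(1-\theta^\intercal f_t)/(1-\|\theta\|^2)$. The probability includes the draw of $\theta$.*

The researcher does not need to know which theorem applies.

**Corollary 1.** *Assume the conditions of Theorem 1 or Theorem 2. In the first case, suppose also that $e_{0t}=e(v_0,\omega_t,u_t)$, where the $u_t$ are i.i.d. and independent of everything else. Let $V$ be the expectation of $M_t^2e_{0t}^2$ given $v_0$, or given $\theta$ in the second case, and suppose that $V>0$ almost surely. Then:*

1. *$\sqrt T(\widehat\alpha-\alpha)/\sqrt V\xrightarrow{\mathcal L}\mathcal N(0,1)$.*
2. *If $\widehat\alpha$ is computed on each of a fixed number $B\ge2$ of consecutive blocks of equal length, the ordinary $t$-statistic of these estimates, centered at $\alpha$, converges to Student's $t_{B-1}$.*
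3. *If the conditional variance of $e_{0t}$ does not depend on the state, then $\widehat V=\|\widehat Q(g-\widehat\alpha\iota)\|^2/\iota^\intercal\widehat Q\iota$ is consistent for $V$.*

The second part is the device of Ibragimov and Müller (2010), and it permits heteroskedasticity. These approximations also hold conditionally on $v_0$ or $\theta$, outside a set of values whose probability tends to zero. They are not uniform over populations.

The estimator also handles latent risks that weaken with $T$, provided that they stay above the noise. Write $h_j=\mu_j+e_j$ in vector form, and let $\Theta=(\mu_1:\dots:\mu_p)$ and $\Omega=\mathrm E(\mu_1\mu_1^\intercal\mid\mathcal G)$.

**Proposition 1.** *Let $(\mu_j,e_j)$, $0\le j\le p$, be i.i.d. given a $\sigma$-field $\mathcal G$, with a law that may depend on $T$. Assume A.1, A.2, $p\ge cT$, and $\mathrm E\|h_1\|^2=O(T)$. Suppose that $\Omega$ has rank $r=o(p)$ and that the $r$th singular value of $\Theta/\sqrt p$ diverges in probability. Let $P$ project on the null space of $\Omega$, and suppose that $T/\iota^\intercal P\iota=O_p(1)$. Then $\widehat\alpha$ differs from the infeasible least squares intercept $\iota^\intercal Pg/\iota^\intercal P\iota$ by $o_p(T^{-1/2})$.*

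### 2.4 Limits to Inference

Neither the size of the zoo nor the variance in Theorem 1 can be improved in general.

**Theorem 3.** *(i) Let $p=p_T\ge1$ satisfy $\liminf p_T/T=0$. There are a model satisfying Assumptions 1–3, A.1, and A.3, and a sequence $T_s\to\infty$, such that the total variation distance between the laws of $(g,H)$ under $\alpha=0$ and $\alpha=s/\sqrt{T_s}$ tends to zero.*

*(ii) Under Assumptions 1, 2, and A.3, suppose that, given $\mathcal G$, all the $\mu_j\sim\mathcal N(0,\Omega)$ and $e_j\sim\mathcal N(0,\sigma^2I)$, $j\ge0$, are independent. Any test of $\alpha=0$ with asymptotic level $\gamma$ has limiting power at most $\Phi(\delta/\sqrt V-\Phi^{-1}(1-\gamma))$ against $\alpha=\delta/\sqrt T$, where $\delta>0$ and $V=\sigma^2\mathrm EM_t^2$. This holds even if the states are observed.*

Part (i) applies even to a researcher who knows the population. When $p\ge cT$ and A.2 holds, the one-sided test based on $\widehat V$ attains the bound in part (ii).

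### 2.5 Finite-Sample Inference with Placebo Factors

Hold out $n$ further factors. Write $\widehat\alpha(x)$ for the estimator with $x$ as the candidate and $h_1,\dots,h_p$ as controls. For $\gamma\in[1/(n+1),1)$, let $\widehat r$ be the $\lceil(1-\gamma)(n+1)\rceil$th smallest of $|\widehat\alpha(h_{p+1})|,\dots,|\widehat\alpha(h_{p+n})|$.

**Theorem 4.** *Let $g=\alpha\iota+h_0$, where $h_0,\dots,h_{p+n}$ are i.i.d. given some $\sigma$-field. For all $T$, $p$, and $\tau>0$,*

$$\mathrm P(|\widehat\alpha(g)-\alpha|\le\widehat r)\ge1-\gamma .$$

*Suppose also that some random vector $M\in\mathbb R^T$ satisfies, for $1\le j\le p$,*

$$\max\{\mathrm E\|h_j\|^2,\ \mathrm E\|M\|^2,\ \mathrm E(M^\intercal h_j)^2,\ \mathrm E(M^\intercal\iota-T)^2\}\le KT.\tag{3}$$

*Then for each $\epsilon>0$ there is $C=C(K,\tau,\gamma,\epsilon)$ such that, for $T\ge C$,*

$$\mathrm P\big(\widehat r>C(T^{-1/2}+p^{-1/2})\big)\le\epsilon .$$

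Condition (3) holds for any conditional SDF, meaning $\mathrm E_{t-1}M_t=1$ and $\mathrm E_{t-1}(M_th_{jt})=0$, if $h_{jt}$, $M_t$, and $M_th_{jt}$ have second moments at most $K$. Stationarity is not needed.

The test of $\alpha=0$ also tolerates a common form of data mining. Suppose that every factor, including the candidate, is chosen from its own $L$ conditionally i.i.d. trials by the same rule, which may inspect their returns. The chosen factors remain conditionally i.i.d., and if the trials satisfy (3), the chosen factors satisfy it with $LK$ in place of $K$.

## 3 Conclusion

When the zoo is sampled from a fixed population and its size is at least proportional to the sample length, no arbitrage can replace sparsity and finite rank. Under the stated regularity conditions, a ridge regression then tests a typical candidate against the whole population with oracle precision. Some randomness in the candidate or in the SDF is essential to our argument, and we make no claim when both are chosen adversarially. The paper is theoretical and does not assess the numerical accuracy of the normal approximation.

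## Appendix A Technical Details and Proofs

### A.1 Notation

We write $\|\cdot\|$ for Euclidean, Hilbert space, and operator norms. Let $a=\iota/\sqrt T$, $U=(e_1:\dots:e_p)$, and $D_k=Q_{k+1}-Q_k$, so that $H=\Theta+U$. For fixed $x\in\mathbb R^T$, put

$$N(x)=\mathrm E(|x^\intercal h_1|\mid\mathcal G).$$

At a random vector, $N$ means this function evaluated at that vector. Jensen's inequality and Assumption A.1 give $\mathrm E(|x^\intercal\mu_1|\mid\mathcal G)\le N(x)$. Under Assumption 1, $x^\intercal\Omega x=\|\sum_tx_tF_t\|^2$.

We repeatedly use the conditional Markov inequality: a nonnegative variable whose conditional expectation is $o_p(1)$ is itself $o_p(1)$.

### A.2 Technical Assumptions

**Assumption A.1 (Idiosyncratic Returns).** *For $0\le j\le p$, conditional on $\mathcal G$ and $v_j$, the vector $e_j$ has mean zero and covariance at most $\sigma^2I$. In Proposition 1, the conditioning is on $\mathcal G$ and $\mu_j$. Moreover, $T/\|g-\bar g\iota\|^2=O_p(1)$.*

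**Assumption A.2 (Tuning Constant).** *With probability approaching one, $\tau\ge2\|U\|/\sqrt p$.*

If the entries of $U$ are conditionally independent, centered, and uniformly sub-Gaussian, then $\|U\|\le C(\sqrt p+\sqrt T)$ with probability approaching one (Vershynin, 2018, Theorem 4.4.5). When $p\ge cT$, every sufficiently large constant $\tau$ then works.

**Assumption A.3 (Tightness).** *The sequence $T^{-1/2}\sum_tM_tF_t$ is tight in $L^2(\pi)$.*

Suppose that $\mathrm E\|M_tF_t\|^2<\infty$. Then A.3 holds if the summands are i.i.d., are martingale differences, or have summable maximal correlations. In each case, every coordinate of the normalized sum has variance at most a constant times that of one summand, which implies tightness.

**Definition 1 (Core).** A sequence of random vectors $x\in\mathbb R^T$ has *core* $q$ if $q$ is independent of the zoo given $\mathcal G$, and

$$\|q\|=O_p(1),\qquad q^\intercal\Omega q=o_p(1),\qquad (x-q)^\intercal(I+S)^{-1}(x-q)=o_p(1).$$

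The core is nearly orthogonal to systematic returns. The remainder can be replicated by a diversified portfolio, because

$$w^\intercal(I+S)^{-1}w=\min_{\eta\in\mathbb R^p}\big\{\|\eta\|^2+\|w-H\eta/\sqrt p\|^2\big\}.\tag{A.1}$$

Cores can be combined linearly with $O_p(1)$ coefficients, provided that the coefficients and cores are jointly independent of the zoo given $\mathcal G$.

### A.3 Proof of Main Theorems

*Proof of Theorem 1.* Conditioning on an event that depends only on $v_0$ and has probability arbitrarily close to one, we may assume that the density of $v_0$ with respect to $\pi$ is at most a constant $C$.

We have $\mu_0\in\mathcal R$ almost surely. Indeed, each member $\chi$ of a countable basis of $\mathcal R^\perp$ satisfies $\mathrm E(\chi F_t)=0$, so it is orthogonal to $\mu(v,\cdot)$ for $\pi$-almost every $v$.

Write $1=(1-\nu_t)+\nu_t$, where $1-\nu_t\in\mathcal R$. By Lemma 1 and Assumption A.3, $a$ has a $\mathcal G$-measurable core $q_a$. By Lemma 1 and Assumption A.1, $h_0/\sqrt T$ has a core $q_0$. They satisfy

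$$\|q_a-\nu/\sqrt T\|=o_p(1),\qquad \|q_0-e_0/\sqrt T\|=o_p(1).$$

Hence $(g-\bar g\iota)/\sqrt T$ has core $q_0-\bar h_0q_a$, and Lemma 4 applies. Its first part and the ergodic theorem give

$$a^\intercal\widehat Qa\xrightarrow{p}\mathrm E\nu_t=1/\mathrm EM_t^2,\qquad \|\widehat Qh_0-e_0\|=o_p(\sqrt T).\tag{A.2}$$

Let $\mathcal H$ be generated by $\mathcal G$ and the zoo. For $\mathcal H$-measurable $z$,

$$\mathrm E(|h_0^\intercal z|\mid\mathcal H)\le CN(z)+\sigma\|z\|.$$

The second part of Lemma 4, with $x=a$ and $y=h_0$, gives $h_0^\intercal\widehat Qa=h_0^\intercal q_a+o_p(1)$. Next,

$$\mathrm E(|\mu_0^\intercal q_a|\mid\mathcal G)\le C(q_a^\intercal\Omega q_a)^{1/2}=o_p(1),$$

and $e_0^\intercal(q_a-\nu/\sqrt T)=o_p(1)$ by Assumption A.1. Therefore

$$\sqrt T(\widehat\alpha-\alpha)=\frac{h_0^\intercal\widehat Qa}{a^\intercal\widehat Qa}=\frac{T^{-1/2}\nu^\intercal e_0+o_p(1)}{\mathrm E\nu_t+o_p(1)}.$$

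Since $T^{-1/2}\nu^\intercal e_0=O_p(1)$, this proves (1). □

*Proof of Theorem 2.* We exchange the roles of the constant and the candidate, using the classical link between Gaussian regression and discriminant analysis.

Consider an auxiliary model with the same loadings, idiosyncratic returns, and $\theta$. Its latent returns form a matrix $X$ with $T$ rows and i.i.d. standard normal entries, independent of $\theta$, and $h_j=Xb_j+e_j$. With an independent $\varepsilon\sim\mathcal N(0,I_T)$, define

$$\xi=(1-\|\theta\|^2)^{1/2}\varepsilon,\qquad y=X\theta+\xi,\qquad \rho=\|y\|/\sqrt T .$$

Then $y\sim\mathcal N(0,I_T)$ is independent of $\theta$, and $\rho-1=O_p(T^{-1/2})$. Compute the estimator with $y/\rho$ in place of $\iota$ and with $g=\alpha y/\rho+h_0$.

Assumption 1 holds with $\mathcal G=\sigma(X)$. By injectivity, $\mathcal R$ contains every square-summable combination of the latent returns. Lemma 1 gives cores $q_y$ of $y/\sqrt T$ and $q_0$ of $h_0/\sqrt T$, within $o_p(1)$ of $\xi/\sqrt T$ and $e_0/\sqrt T$ respectively. The component of $g/\sqrt T$ orthogonal to $y$ has a core by linearity. Its squared norm converges to $\|b_0\|^2+\sigma_0^2-(b_0^\intercal\theta)^2\ge\sigma_0^2$. The first part of Lemma 4 now gives

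$$y^\intercal\widehat Qy/T\xrightarrow{p}1-\|\theta\|^2,\qquad \|\widehat Qh_0-e_0\|=o_p(\sqrt T).$$

Let $\mathcal H$ be generated by $X$, the zoo, and $e_0$. It is independent of $(\theta,\varepsilon)$. For $\mathcal H$-measurable $z$, part 2 of Assumption 4 yields

$$\mathrm E(|z^\intercal X\theta|\mid\mathcal H)\le C\min\{N(z),(z^\intercal\Omega z)^{1/2}\}.$$

To justify this, apply the assumption to the first $d$ coordinates of $X^\intercal z$. Then let $d\to\infty$ along a subsequence for which the truncations of $X\theta$ and $Xb_1$ converge in conditional mean square, almost surely. Also, $\mathrm E(|z^\intercal\xi|\mid\mathcal H)\le\|z\|$.

The second part of Lemma 4, now with $x=h_0/\sqrt T$, gives

$$y^\intercal\widehat Qh_0/\sqrt T=y^\intercal q_0+o_p(1)=\xi^\intercal e_0/\sqrt T+o_p(1).$$

Since $(\rho^{-1}-1)y^\intercal e_0/\sqrt T=o_p(1)$, we obtain

$$\sqrt T(\widehat\alpha-\alpha)=\frac{(y/\rho-X\theta)^\intercal e_0}{\sqrt T(1-\|\theta\|^2)}+o_p(1).\tag{A.3}$$

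Finally, rotate time by an orthogonal matrix that depends only on $y$ and maps $y/\rho$ to $\iota$. This leaves the estimator and the law of the idiosyncratic returns unchanged. Given $(y,\theta)$, the rows of $X$ are independent $\mathcal N(y_t\theta,I-\theta\theta^\intercal)$. The rotated rows are therefore i.i.d. $\mathcal N(\rho\theta,I-\theta\theta^\intercal)$, and (A.3) becomes (1).

The rotated model differs from Assumption 4 only in having mean $\rho\theta$ rather than $\theta$. Adjoin to the model of Assumption 4 an independent variable with the law of $\rho$. Given $(\rho,\theta)$, the two models then differ by a Gaussian shift of length

$$\sqrt T\,|\rho-1|\,\|\theta\|(1-\|\theta\|^2)^{-1/2}=O_p(1).$$

They are thus mutually contiguous, and $o_p(1)$ statements transfer. This proves (1), and also (A.2) with expectations conditional on $\theta$. □

*Proof of Corollary 1.* Given $v_0$ or $\theta$, the sequence $M_te_{0t}$ is a stationary ergodic martingale difference sequence with finite variance $V$. Its normalized partial sums converge to a Brownian motion with variance $V$ (Billingsley, 1999, Theorem 18.3). Combining this with (1), applied to the full sample and to each block, proves the first two claims.

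For the third, (A.2) and $\widehat\alpha-\alpha=o_p(1)$ give $\widehat V=T^{-1}\|e_0\|^2\,\mathrm EM_t^2+o_p(1)$. This converges to $V$ under the stated homoskedasticity. The conditional versions follow by applying Markov's inequality to the conditional probability that a remainder exceeds a given constant. □

*Proof of Proposition 1.* We have $\mathrm{Tr}\{\Omega(I+\Omega)^{-1}\}\le r=o(p)$. With probability approaching one, $\Theta$ and $\Omega$ have the same range. For $x$ equal to $a$ or $h_0/\sqrt T$, we can then write

$$(I-P)x=\Theta\eta/\sqrt p=H\eta/\sqrt p-U\eta/\sqrt p,\qquad\|\eta\|=o_p(1).$$

By (A.1) and Assumption A.2, $x$ has core $Px$. As in Theorem 1, Lemma 4 gives $a^\intercal\widehat Qa=a^\intercal Pa+o_p(1)$ and $h_0^\intercal\widehat Qa=h_0^\intercal Pa+o_p(1)$. Since $h_0^\intercal Pa=e_0^\intercal Pa=O_p(1)$, taking the ratio proves the claim. □

*Proof of Theorem 3.* (i) Choose increasing $T_s$ with $p_{T_s}\le256^{-s}T_s$, and put $J_s=\lceil64^{-s}T_s\rceil$. The state consists of independent returns

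$$f_{s,i,t}\sim\mathcal N(2^{-s}iJ_s^{-3/2},1),\qquad s\ge1,\quad 1\le i\le J_s .$$

A type is a sequence of independent indices $i_s$, uniform on $\{1,\dots,J_s\}$. For $j\ge0$, draw independent types and let

$$h_{jt}=\sum_s2^{-s}f_{s,i_{js},t}+e_{jt},$$

with independent standard normal $e_{jt}$.

The squared means of the latent returns sum to at most $\sum_s4^{-s}$. Hence $1-\sum_{s,i}\mathrm Ef_{s,i,t}\,(f_{s,i,t}-\mathrm Ef_{s,i,t})$ is square integrable, has mean one, and prices $\mathcal R$. This gives Assumption 2. The states are i.i.d., and $M_t$ and the $\mu(v,\omega_t)$ are Gaussian with uniformly bounded moments, which gives A.3. The other assumptions are immediate.

Fix $T=T_s$ and write $J=J_s$ and $\Delta=4^{-s}J^{-3/2}$. Then

$$p/J\le4^{-s},\qquad 2^{s-1}\le\sqrt TJ\Delta\le2^s,\qquad \sqrt T\Delta\le2^{-s}.$$

Except with probability $p/J$, no factor in the zoo shares the candidate's index $i_{0s}$. Replacing its level-$s$ return by an independent copy therefore changes the law of the data by at most $p/J$ in total variation.

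After this replacement, the data are a function of a vector $Y$ and of variables that are independent of $Y$ and free of $\alpha$, where

$$Y\mid i_{0s}\sim\mathcal N\big((\alpha+i_{0s}\Delta)\iota,\ (1+4^{-s})I\big).$$

Split a shift of $s/\sqrt T$ into a whole number of steps $\Delta$ and a remainder. The steps change this uniform mixture by at most $s/(\sqrt TJ\Delta)$. The remainder changes it by at most $\sqrt T\Delta$. The total distance is at most $2\cdot4^{-s}+2s2^{-s}+2^{-s}$, which tends to zero.

(ii) Given $\mathcal G$, the zoo is independent of $g$ and free of $\alpha$. The two laws of $g$ differ by a Gaussian shift with squared length $\delta^2a^\intercal(\Omega+\sigma^2I)^{-1}a$.

Write $\iota=\nu+\psi$. The proof of Lemma 1 gives $\nu^\intercal\Omega(I+\Omega)^{-1}\nu/T\xrightarrow{p}0$, so

$$\nu^\intercal(\Omega+\sigma^2I)^{-1}\nu/T\xrightarrow{p}\mathrm E\nu_t^2/\sigma^2 .$$

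The path $w_t=\langle\varphi,F_t\rangle$ satisfies $w^\intercal(\Omega+\sigma^2I)^{-1}w\le\|\varphi\|^2$. Approximating $\psi_t\in\mathcal R$ by such returns gives $\psi^\intercal(\Omega+\sigma^2I)^{-1}\psi/T\xrightarrow{p}0$. The squared length thus converges to $\delta^2/V$, and the Neyman–Pearson lemma gives the bound. □

*Proof of Theorem 4.* We have $\widehat\alpha(g)-\alpha=\widehat\alpha(h_0)$. This variable is exchangeable with the $n$ placebo estimates, which proves coverage.

Since $Q_k\succeq Q_0$ and $\widehat k\le k(a)$, every vector $h$ satisfies

$$\sqrt T|\widehat\alpha(h)|\le\frac{W(h)}{a^\intercal Q_0a},\qquad W(h)=|h^\intercal Q_0a|+\sum_{k<k(a)}|h^\intercal D_ka| .$$

Here $\|Q_0a\|_S\le\tau$, and $\sum_{k<k(a)}\|D_ka\|_S\le2\tau$ by (2). Lemma 3 gives

$$\mathrm EW(h_{p+i})\le3\tau+6\sqrt{KT/p}.$$

At least $\lfloor\gamma(n+1)\rfloor\ge\gamma n/2$ placebo values are at least $\widehat r$. Therefore

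$$\sqrt T\,\widehat r\le\frac{2}{\gamma\,a^\intercal Q_0a}\cdot\frac1n\sum_{i=1}^nW(h_{p+i}).$$

For $u=M/\sqrt T$, the Cauchy–Schwarz inequality gives $a^\intercal Q_0a\ge\tau^2(a^\intercal u)^2/\|u\|_S^2$. By (3), $\mathrm E\|u\|_S^2\le K(1+\tau^2)$ and $\mathrm P(a^\intercal u<1/2)\le4K/T$. Markov's inequality completes the proof. □

### A.4 Proof of Lemmas

**Lemma 1.** *Suppose that Assumption 1 holds, that the zoo satisfies the moment conditions in A.1, and that $p\to\infty$.*

*(i) $\mathrm{Tr}\{\Omega(I+\Omega)^{-1}\}=o_p(T)$.*

*(ii) Let $x_t=T^{-1/2}(\psi(\omega_t)+\xi_t)$, where $\psi\in\mathcal R$ does not depend on $T$ and is independent of the states and the zoo. Suppose that $\xi$ is independent of the zoo given $\mathcal G$, that $\|\xi\|^2=O_p(T)$, and that $A_T=T^{-1/2}\sum_t\xi_tF_t$ is tight. Then $x$ has core $q=(I+\Omega)^{-1}\xi/\sqrt T$, and $\|q-\xi/\sqrt T\|=o_p(1)$.*

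*The norm and tightness conditions hold if $\mathrm E(\xi\xi^\intercal\mid\mathcal G)\preceq CI$.*

*Proof of Lemma 1.* The operator $\Gamma=\mathrm E(F_t\otimes F_t)$ has finite trace. Let $\Pi_d$ project on its first $d$ eigenvectors with positive eigenvalues, or on all of them if there are fewer. Almost surely, $F_t$ lies in the closure of the range of $\Gamma$, and

$$\epsilon_d=\mathrm E\|(I-\Pi_d)F_t\|^2\to0 .$$

By the ergodic theorem for Hilbert-valued variables, $\widehat\Gamma=T^{-1}\sum_tF_t\otimes F_t$ converges to $\Gamma$ in Hilbert–Schmidt norm.

(i) The matrix $\Omega$ is the Gram matrix of the $F_t$. It is the sum of a positive semidefinite matrix of rank at most $d$ and another with expected trace $T\epsilon_d$. Weyl's inequality gives $\mathrm E\,\mathrm{Tr}\{\Omega(I+\Omega)^{-1}\}\le d+T\epsilon_d$. Divide by $T$, and let $T$ and then $d$ tend to infinity.

(ii) The vector $q$ minimizes $L(z)=z^\intercal\Omega z+\|z-\xi/\sqrt T\|^2$, with minimum $\xi^\intercal\Omega(I+\Omega)^{-1}\xi/T$. For fixed $d$, put $\zeta=\Gamma^{-1}\Pi_dA_T=O_p(1)$ and take

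$$z_t=T^{-1/2}\xi_t-T^{-1}\langle\zeta,F_t\rangle .$$

Then $\sum_tz_tF_t=(I-\Pi_d)A_T-(\widehat\Gamma-\Gamma)\zeta$ and $\|z-\xi/\sqrt T\|^2=\langle\zeta,\widehat\Gamma\zeta\rangle/T$. Hence

$$L(q)\le\|(I-\Pi_d)A_T\|^2+o_p(1).$$

By tightness, the first term is small in probability for large $d$, uniformly in $T$. Thus $L(q)=o_p(1)$.

It remains to replicate $w_t=\psi(\omega_t)/\sqrt T$. Condition on $\psi$, and choose a bounded $\varphi$ with $\mathrm E(\psi(\omega_t)-\langle\varphi,F_t\rangle)^2\le\epsilon$. In (A.1), take $\eta_j=\varphi(v_j)/\sqrt{pT}$, so that $\|\eta\|^2\le\|\varphi\|_\infty^2/T$.

Given $\mathcal G$, the vector $H\eta/\sqrt p$ has mean $(\langle\varphi,F_t\rangle/\sqrt T)_t$. Its expected squared deviation from that mean is at most $\|\varphi\|_\infty^2\mathrm E\|h_1\|^2/(pT)$, which tends to zero. Therefore $\limsup\mathrm E\{w^\intercal(I+S)^{-1}w\}\le\epsilon$. As $\epsilon$ is arbitrary, this quadratic form is $o_p(1)$ given $\psi$, and hence unconditionally. Since $x-q=w+o_p(1)$ in norm, $q$ is a core.

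For the last claim, summing over coordinates gives $\mathrm E\|A_T\|^2\le C\,\mathrm E\|F_t\|^2$ and $\mathrm E\|(I-\Pi_d)A_T\|^2\le C\epsilon_d$. These bounds imply tightness. □

Lemmas 2 and 4 use only the following conditions. The pairs $(\mu_j,e_j)$, $j\ge1$, are i.i.d. given $\mathcal G$ and satisfy the moment conditions in A.1. Assumption A.2 holds. Finally,

$$p\ge cT,\qquad \mathrm E\|h_1\|^2=O(T),\qquad \mathrm{Tr}\{\Omega(I+\Omega)^{-1}\}=o_p(p).\tag{A.4}$$

In Theorems 1 and 2, the trace condition follows from Lemma 1.

**Lemma 2.** *If $x$ has core $q$, then for each fixed $k$,*

$$\|Q_kx-q\|_S\le\tau2^{-k-1}\|x\|+o_p(1).$$

*Proof of Lemma 2.* Write $\lambda=\lambda_k$, $w=x-q$, and $z=H^\intercal q/\sqrt p$. Given $(q,\mathcal G)$, the variable $\|\Theta^\intercal q\|^2/p$ has mean $q^\intercal\Omega q=o_p(1)$. Thus

$$\|z-U^\intercal q/\sqrt p\|=o_p(1),\qquad \|z\|\le\tau\|q\|/2+o_p(1).\tag{A.5}$$

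In particular, $q^\intercal(I+S)q=O_p(1)$. The Cauchy–Schwarz inequality and Definition 1 give $q^\intercal w=o_p(1)$, so $\|q\|\le\|x\|+o_p(1)$. Since $\tau^2\le\lambda$, we also have

$$\|Q_kw\|_S^2\le\lambda\,w^\intercal Q_kw=o_p(1).$$

It remains to bound $(I-Q_k)q$. Let $\phi(t)=t/(t+\lambda)$, $\Psi=H^\intercal H/p$, and $\Psi_0=\Theta^\intercal\Theta/p$. Then $I-Q_k=\phi(S)$. The inequalities $\phi^2\le\phi$ and $\phi(t)^2\le t/(4\lambda)$ imply

$$\|(I-Q_k)q\|_S^2\le z^\intercal\phi(\Psi)z+\frac{\tau^2}{4\lambda}\|z\|^2.\tag{A.6}$$

On the event in Assumption A.2, $\Psi\preceq2\Psi_0+(\tau^2/2)I$. The function $\phi$ is operator monotone and has Lipschitz constant $1/\lambda$, so

$$\phi(\Psi)\preceq\phi(2\Psi_0)+\frac{\tau^2}{2\lambda}I .\tag{A.7}$$

Given $(q,\Theta,\mathcal G)$, the entries of $U^\intercal q/\sqrt p$ are independent and centered, with variances at most $\sigma^2\|q\|^2/p$. Their quadratic form in $\phi(2\Psi_0)$ therefore has conditional mean at most $\sigma^2\|q\|^2\,\mathrm{Tr}\,\phi(2\Psi_0)/p$. Concavity of $\mathrm{Tr}\,\phi$ and (A.4) give

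$$\mathrm E\{\mathrm{Tr}\,\phi(2\Psi_0)\mid\mathcal G\}=\mathrm E\{\mathrm{Tr}\,\phi(2\Theta\Theta^\intercal/p)\mid\mathcal G\}\le\mathrm{Tr}\,\phi(2\Omega)=o_p(p).$$

With (A.5), this shows that $z^\intercal\phi(2\Psi_0)z=o_p(1)$. Combining (A.5)–(A.7),

$$\|(I-Q_k)q\|_S^2\le\frac{3}{16}\tau^24^{-k}\|q\|^2+o_p(1).$$

The triangle inequality proves the lemma. □

**Lemma 3.** *If $h_1,\dots,h_p$ are i.i.d. given $\mathcal G$, there is $Z\ge0$, determined by $\mathcal G$ and $H$, such that*

$$\mathrm EZ\le2(\mathrm E\|h_1\|^2/p)^{1/2},\qquad N(x)\le(1+Z/\tau)\|x\|_S\quad\text{for all }x.$$

*Proof of Lemma 3.* Let

$$Z=\sup_{\|x\|\le1}\Big\{N(x)-p^{-1}\sum_j|x^\intercal h_j|\Big\}.$$

Let $\epsilon_j$ be independent random signs. The contraction principle states that applying a 1-Lipschitz function to each summand does not increase the expected supremum of a Rademacher sum (Ledoux and Talagrand, 1991, Section 4.2). Together with symmetrization, it gives

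$$\mathrm EZ\le2\,\mathrm E\Big\|p^{-1}\sum_j\epsilon_jh_j\Big\|\le2(\mathrm E\|h_1\|^2/p)^{1/2}.$$

By homogeneity, $N(x)\le(x^\intercal Sx)^{1/2}+Z\|x\|\le(1+Z/\tau)\|x\|_S$. □

**Lemma 4.** *Suppose that $a$ and $(g-\bar g\iota)/\sqrt T$ have cores, and that $T/\|g-\bar g\iota\|^2=O_p(1)$. Let $x$ lie in the span of $\iota$ and $g$, with $\|x\|=O_p(1)$ and core $q$.*

*(i) $\|\widehat Qx-q\|_S=o_p(1)$.*

*(ii) Let $\mathcal H\supseteq\mathcal G$ be a $\sigma$-field for which $H$, $x$, and $q$ are measurable. Suppose that $y$ satisfies $\mathrm E(|y^\intercal z|\mid\mathcal H)\le C(N(z)+\|z\|)$ for all $\mathcal H$-measurable $z$. Then $y^\intercal(\widehat Qx-q)=o_p(1)$.*

*The same holds if $\iota$ is replaced by a random vector of norm $\sqrt T$, with centering replaced by projection off that vector.*

*Proof of Lemma 4.* Let $w$ be either $a$ or $(g-\bar g\iota)/\sqrt T$. For each fixed $k$, Lemma 2 gives

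$$\|D_kw\|_S\le\tfrac34\tau2^{-k}\|w\|+o_p(1).$$

Since $1/\|w\|=O_p(1)$, the event (2) has probability tending to zero. Hence $\widehat k\to\infty$ in probability.

Split $x$ into its orthogonal components along $\iota$ and $g-\bar g\iota$. The stopping rule implies

$$\|D_kx\|_S\le2\tau2^{-k}\|x\|\tag{A.8}$$

for all $k<\widehat k$. Let $k^*$ be the first index at which (A.8) fails, capped at $T$. Then $\widehat k\le k^*$. Moreover, $k^*$ is $\mathcal H$-measurable, although $\widehat k$ need not be.

Fix $l$ and put

$$R_l=\|Q_lx-q\|_S+\sum_{l\le k<k^*}\|D_kx\|_S .$$

By Lemma 2 and (A.8), $R_l\le5\tau2^{-l}\|x\|+o_p(1)$. On the event $\widehat k\ge l$, we have $\|\widehat Qx-q\|_S\le R_l$. Letting $T$ and then $l$ tend to infinity proves (i).

On the same event,

$$|y^\intercal(\widehat Qx-q)|\le|y^\intercal(Q_lx-q)|+\sum_{l\le k<k^*}|y^\intercal D_kx| .$$

By Lemma 3, the conditional expectation of the right side given $\mathcal H$ is at most $C\{1+(Z+1)/\tau\}R_l$. The factor in braces does not depend on $l$, and it is $O_p(1)$ by (A.4). The same double limit proves (ii).

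The argument uses no property of $\iota$ other than its norm and the existence of a core, which gives the last claim. □

## References

Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association*, 105(490):493–505.

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis*, 11(4):581–598.

Arkhangelsky, D., Athey, S., Hirshberg, D. A., Imbens, G. W., and Wager, S. (2021). Synthetic difference-in-differences. *American Economic Review*, 111(12):4088–4118.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics*, 235(2):1893–1916.

Belloni, A., Chernozhukov, V., and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *The Review of Economic Studies*, 81(2):608–650.

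Billingsley, P. (1999). *Convergence of Probability Measures*. Wiley, second edition.

Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. *The Journal of Finance*, 54(2):655–671.

Chamberlain, G. (1983). Funds, factors, and diversification in arbitrage pricing models. *Econometrica*, 51(5):1305–1323.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *The Annals of Statistics*, 43(1):177–214.

Feng, G., Giglio, S., and Xiu, D. (2020). Taming the factor zoo: A test of new factors. *The Journal of Finance*, 75(3):1327–1370. With Internet Appendix, version of January 2, 2019.

Gagliardini, P., Ossola, E., and Scaillet, O. (2016). Time-varying risk premium in large cross-sectional equity data sets. *Econometrica*, 84(3):985–1046.

Giglio, S., Liao, Y., and Xiu, D. (2021). Thousands of alpha tests. *The Review of Financial Studies*, 34(7):3456–3496.

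Giglio, S. and Xiu, D. (2021). Asset pricing with omitted factors. *Journal of Political Economy*, 129(7):1947–1990.

Giglio, S., Xiu, D., and Zhang, D. (2025). Test assets and weak factors. *The Journal of Finance*, 80(1):259–319.

Grimmer, J., Knox, D., and Stewart, B. M. (2023). Naïve regression requires weaker assumptions than factor models to adjust for multiple cause confounding. *Journal of Machine Learning Research*, 24.

Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy*, 99(2):225–262.

He, J., Zhao, L., and Zhou, G. (2024). No sparsity in asset pricing: Evidence from a generic statistical test. PHBS Working Paper 20241202.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *The Annals of Statistics*, 49(6):3206–3227.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 28(4):453–468.

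Imbens, G. W. and Viviano, D. (2023). Identification and inference for synthetic controls with confounding. arXiv:2312.00955.

Kang, H. M., Sul, J. H., et al. (2010). Variance component model to account for sample structure in genome-wide association studies. *Nature Genetics*, 42(4):348–354.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kozak, S., Nagel, S., and Santosh, S. (2020). Shrinking the cross-section. *Journal of Financial Economics*, 135(2):271–292.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Spector, A., Barber, R. F., Hastie, T., Kahn, R. N., and Candès, E. (2024). The mosaic permutation test: An exact and nonparametric goodness-of-fit test for factor models. arXiv:2404.15017.

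Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
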